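\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\par\medskip\noindent{\sc Proof of #1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathrm d}
\begin{document}
\title{Independent blocks of fixed size for Markov chains\\ with two-sided density bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the transition density of a homogeneous Markov chain is bounded above and away from zero. We approximate the unordered sample of length $n$ by a union of i.i.d.\ blocks of fixed size $m$ and one further block, which carries the boundary conditions. For any $K,\varepsilon>0$, a size $m$ independent of $n$ gives relative error $O(n^{-K})$ on all events of probability at least $\exp(-n^{1-\varepsilon})$. This reduces sums along such a chain to independent sums, in operator form and with no assumption on the summed function. It also yields Kolmogorov's uniform limit theorem for these chains with the optimal rate $n^{-2/3}$.
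\end{abstract}

\section{Introduction}

Consider a homogeneous Markov chain $\{\xi_k\}_{k\ge0}$ with phase space $(\bS,\mathcal S)$ and kernel $P(x,\dd y)$. A measurable function $f:\bS\to\mathbb R$ gives rise to the sums $S_n=f(\xi_1)+\dots+f(\xi_n)$ and to the operators
\begin{equation}\label{K}
({\bf K}_{n,A}g)(x)={\rm E}_x[I_A(S_n)g(\xi_n)],\qquad A\in\mathcal B(\mathbb R).
\end{equation}
Our standing assumption is that $P(x,\cdot)$ has a density, with respect to a probability measure $\mu$, which is bounded above and away from zero.

Since S.~Nagaev (1957, 1961), limit theorems for independent variables have been carried over to $S_n$ one at a time, mostly by the spectral method. Szewczak (2007) obtained Edgeworth expansions of the operators (\ref{K}), with large deviations in view. He assumed the above density bounds, finite moments and, beyond the first term, Cram\'er's condition. Later expansions are due to Herv\'e and P\`ene (2010), Fernando and Liverani (2021), and Dolgopyat and Hafouta (2023). In the operator expansion the principal eigenvalue of the characteristic operator acts as the characteristic function of one summand, and the endpoints enter through a single factor. This suggests asking whether $S_n$ actually is, to high accuracy, a sum of i.i.d.\ variables and one boundary term. The number of summands should be proportional to $n$, since otherwise rates are lost when a theorem is transferred. Regeneration does not give this, because the number of cycles is random and depends on the cycles.

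To treat all $f$ at once we study the unordered sample $\{\xi_1,\dots,\xi_n\}$, with multiplicities. The closest result we know is that of de Bernardini, Gallesco and Popov (2018), who compare this sample with an i.i.d.\ one in total variation. Their bound is uniform in $n$ and is small for nearly independent chains. It does not tend to zero with $n$, and in general it cannot, as the asymptotic variances differ. Han and Niles-Weed (2024) give bounds of a similar kind for randomly permuted independent observations. For finite chains, Barbour and Xia (2019) approximate the occupation counts by a discretized normal law.

We show that replacing independent points by independent blocks of a fixed size makes the error smaller than any prescribed power of $n$. The error is moreover relative, down to probabilities $\exp(-n^{1-\varepsilon})$, so the approximation applies to rare events too.

One consequence concerns Kolmogorov's problem of approximating the law of a sum by an infinitely divisible law, uniformly in the law of the summands. For i.i.d.\ variables the exact rate is $n^{-2/3}$ (Arak, 1981; Arak and Zaitsev, 1988). An extension of Kolmogorov's theorem to Markov chains, predating this rate, is due to Manevich (1967). For the Markov binomial law see \v Slioger\.e (2016). We obtain the rate $n^{-2/3}$ for every chain in our class and every $f$.

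Section 2 contains the statements. In Section 3 the characteristic function is replaced by a series that encodes all additive functionals, and the blocks are constructed. The theorems are proved in Section 4.

\section{The main results}

We use the hypothesis of Szewczak (2007), written in terms of a density.

\medskip\noindent
Condition $(\Psi)$: {\it $P(x,\dd y)=p(x,y)\mu(\dd y)$, where $\mu$ is a probability measure, $p$ is jointly measurable, and $0<\alpha\le p(x,y)\le\beta<\infty$ for all $x,y$.}
\medskip

Positive constants $C,c$ depend only on $\alpha,\beta$, while $C_m,c_m$ may also depend on $m$. Their values may change from line to line.

A {\em boundary condition} consists of a law $\nu$ of $\xi_0$ and a measurable weight $\phi:\bS\to[\alpha,\beta]$. Let $Q_n$ be the law of $(\xi_1,\dots,\xi_n)$ under $\phi(\xi_n)\,\dd{\rm P}_\nu/{\rm E}_\nu\phi(\xi_n)$, averaged over all permutations of the coordinates. The choice $\phi=1$ gives the chain started from $\nu$. The choice $\nu=\delta_x$, $\phi=p(\cdot,y)$ gives the chain conditioned on $\xi_0=x$ and $\xi_{n+1}=y$.

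For symmetric measures $F$ on $\bS^d$ and $F'$ on $\bS^{d'}$, write $FF'$ for the symmetrization of $F\otimes F'$. If $F$ and $F'$ are the laws of two independent unordered blocks, then $FF'$ is the law of their union.

\begin{theorem}\label{t1}
Assume Condition $(\Psi)$. There is $m_0=m_0(\alpha,\beta)$ such that for each $m\ge m_0$ one can find a symmetric law $G$ on $\bS^m$ with the following property. For every $n=d_0+Nm$, where $m\le d_0<2m$ and $N\ge0$, and for every boundary condition, there is a symmetric law $G_0$ on $\bS^{d_0}$ such that $\widetilde Q_n=G_0G^N$ satisfies:

{\rm(i)} for all symmetric measurable $A\subset\bS^n$ and all $t\ge1$,
\begin{equation}\label{main}
\left|\ln\frac{Q_n(A)+e^{-t}}{\widetilde Q_n(A)+e^{-t}}\right|\le C_m\,n\Bigl(\frac tn\Bigr)^{cm};
\end{equation}

{\rm(ii)} the marginals of $Q_n$ and $\widetilde Q_n$ of dimension at most $cm$ coincide;

{\rm(iii)} $G$ and $G_0$ have densities between $C^{-m}$ and $C^m$ with respect to the corresponding powers of $\mu$.
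\end{theorem}

Taking $t=1$ we get
\begin{equation}\label{tv}
\sup_A|Q_n(A)-\widetilde Q_n(A)|\le C_mn^{1-cm}.
\end{equation}
Taking $t=n^{1-\varepsilon}$, with $0<\varepsilon<1$ and $m\ge\max\{m_0,(K+1)/(c\varepsilon)\}$, we get
\[
\widetilde Q_n(A)=Q_n(A)\bigl(1+O(n^{-K})\bigr)
\]
uniformly over symmetric $A$ with $Q_n(A)\ge\exp(-n^{1-\varepsilon})$. The set $A$ may be defined by a sum in any dimension, a $U$-statistic, a sample quantile or any other statistic that ignores the order. For the operators (\ref{K}) the theorem reads as follows.

\begin{corollary}\label{c1}
Assume Condition $(\Psi)$. Let $m\ge m_0$ and $n-1=d_0+Nm$ as above. Let $f$ be measurable, and let $F$ be the law of $f(x_1)+\dots+f(x_m)$ under $G$. There is a probability kernel $F_{x,y}$, depending on $n$, such that the operators
\[
(\widetilde{\bf K}_{n,A}g)(x)=\int g(y)\,(F_{x,y}*F^{*N})(A)\,P^n(x,\dd y)
\]
satisfy, for all $x\in\bS$, Borel $A$, measurable $0\le g\le1$ and $t\ge1$,
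\[
\left|\ln\frac{({\bf K}_{n,A}g)(x)+e^{-t}}{(\widetilde{\bf K}_{n,A}g)(x)+e^{-t}}\right|\le C_m\,n\Bigl(\frac tn\Bigr)^{cm}.
\]
\end{corollary}

No moment or smoothness condition is imposed here. By (iii), however, $F$ inherits finite moments and Cram\'er's condition from $\mu\circ f^{-1}$ whenever that law has them. The classical expansions then apply to $F^{*N}$.

\begin{theorem}\label{t2}
Assume Condition $(\Psi)$. For every $n\ge1$, every boundary condition and every measurable $f:\bS\to\mathbb R$ there is an infinitely divisible law $D$ such that
\[
\sup_{z\in\mathbb R}\bigl|Q_n\{f(x_1)+\dots+f(x_n)<z\}-D((-\infty,z))\bigr|\le Cn^{-2/3}.
\]
\end{theorem}

Independent sequences satisfy $(\Psi)$, so this rate is optimal by the lower bound in Arak and Zaitsev (1988). The next theorem shows that the exponent in (\ref{main}) has the right order: $cm$ cannot be replaced by a number larger than $m$.

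\begin{theorem}\label{t3}
Let $\bS=\{0,1\}$, $\phi=1$ and $P(0,\{0\})=P(1,\{1\})=\varrho$, where $0<\varrho<1$ and $\varrho\ne1/2$. Fix $m\ge1$. For all sufficiently large $n=d_0+Nm$, $m\le d_0<2m$,
\[
\inf_{G_0,G}\ \sup_A|Q_n(A)-G_0G^N(A)|\ge c(m,\varrho)\,n^{1-m},
\]
where $c(m,\varrho)>0$ and $G_0,G$ range over all symmetric laws on $\bS^{d_0}$ and $\bS^m$.
\end{theorem}

The upper bound in $(\Psi)$ cannot be omitted from Theorem \ref{t1}. Let $\mu$ be uniform on $[0,1]$ and $P(x,\cdot)=\frac12\mu+\frac12\delta_x$. Given independent blocks of size at most $2m$, consider the event that some point, other than an atom of their one-dimensional marginals, occurs more than $2m$ times. This event has probability zero for the blocks, while for the chain its probability tends to one.

The Markov property, on the other hand, can be relaxed. Write ${\bf x}=(\dots,x_{-1},x_0)$ for a past, and ${\bf x}y$ for this past followed by $y$.

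\medskip\noindent
Condition $(\Psi^*)$: {\it given the past $\bf x$, the next state has a jointly measurable $\mu$-density $p({\bf x},y)\in[\alpha,\beta]$, and for some $\gamma>0$ and $0<\vartheta<1$,
\[
|\ln p({\bf x},y)-\ln p({\bf x}',y)|\le\gamma\vartheta^k
\]
whenever $\bf x$ and ${\bf x}'$ share their last $k\ge0$ coordinates.}
\medskip

Call a measurable function $\phi>0$ of the past {\em admissible} if $\ln\phi$ obeys the same inequality with $\gamma/(1-\vartheta)$ in place of $\gamma$. A boundary condition now consists of a law $\nu$ of the initial past and an admissible weight $\phi(\dots,\xi_{n-1},\xi_n)$.

\begin{theorem}\label{t4}
Theorems \ref{t1} and \ref{t2} hold under Condition $(\Psi^*)$, with constants depending also on $\gamma$ and $\vartheta$.
\end{theorem}

This covers the continued fraction digits under the Gauss measure. Given the past, the next digit equals $i$ with probability $(1+s)/((s+i)(s+i+1))$, where $s=[0;x_0,x_{-1},\dots]$ (see Iosifescu and Kraaikamp, 2002). One takes $\mu\{i\}=1/(i(i+1))$ and notes that $k$ digits determine $s$ to within $2^{1-k}$.

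\section{Characteristic series}

From now on we assume $(\Psi^*)$. The Markov case is included with $\gamma=1+\ln(\beta/\alpha)$ and $\vartheta=1/2$.

Let $\cA_d$ be the space of bounded symmetric measurable real functions on $\bS^d$, and $\cA_0=\mathbb R$. We identify $F\in\cA_d$ with the signed measure $F\,\dd\mu^{\otimes d}$, so the constant $1\in\cA_1$ is denoted by $\mu$. We write $\|F\|_q$ for the norm in $L^q(\mu^{\otimes d})$ and $\|F\|_\infty$ for the supremum of $|F|$. The product $FF'$ is commutative and associative, and $\|FF'\|_q\le\|F\|_q\|F'\|_q$. For a symmetric set $A$ with sections $A_z$,
\begin{equation}\label{sec}
FF'(A)=\int F(A_z)\,F'(\dd z).
\end{equation}

An element of $\cA_j$ is {\em canonical} if its $\mu$-integral in each variable vanishes. Every $F\in\cA_d$ has a unique decomposition (Hoeffding, 1948)
\[
F=\sum_{j=0}^dF^{(j)}\mu^{d-j},\qquad F^{(j)}\in\cA_j\ \mbox{canonical}.
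\]
Here $F^{(j)}$ is $\binom dj$ times the $j$-dimensional marginal density of $F$, centred in each variable. In particular $F^{(0)}$ is the total mass. Conversely, $d$ and $F^{(0)},\dots,F^{(j)}$ determine the $j$-dimensional marginal.

We call $\hat F=(F^{(0)},F^{(1)},\dots)$ the {\em characteristic series} of $F$. It lists the Taylor coefficients of $u\mapsto\int\prod_i(1+u(x_i))\,\dd F$ on functions $u$ of $\mu$-mean zero. Sequences $\Phi=(\Phi^{(j)})_{j\ge0}$ of canonical functions form a commutative algebra under the Cauchy product. By uniqueness, $\widehat{FF'}=\hat F\hat F'$ and $\hat\mu=1$. The norms
\[
|\Phi|_r=\sum_{j\ge0}r^j\|\Phi^{(j)}\|_\infty
\]
are submultiplicative. If the $j$-dimensional marginal densities of $|F|$ are at most $ab^j$ for all $j$, then
\begin{equation}\label{marg}
|\hat F-F^{(0)}|_r\le a\bigl((1+2br)^d-1\bigr).
\end{equation}
If $\Phi^{(0)}=\dots=\Phi^{(j)}=0$ and $r\le\rho$, then
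\begin{equation}\label{rad}
|\Phi|_r\le(r/\rho)^{j+1}|\Phi|_\rho .
\end{equation}

The first lemma says that adjoining many independent $\mu$-distributed points suppresses the components of high order. The first-order form of this effect underlies the ``privacy blanket'' of Balle et al.\ (2019). Part (a) is a standard decoupling estimate (cf.\ de la Pe\~na and Gin\'e, 1999).

\begin{lemma}\label{l1}
Let $q\ge2$, $R\ge1$, $r\ge\sqrt{8qd/R}$ and $X,Y\in\cA_d$.

{\rm(a)} $\|X\mu^R\|_q\le|\hat X|_r$.

{\rm(b)} Suppose that $Y\ge0$ has mass $y>0$, that $|\hat Y-y|_r\le y/6$, and that $|\hat X-\hat Y|_r\le\eta y$. Then for every measurable $A$,
\[
|X\mu^R(A)-Y\mu^R(A)|\le6\eta\bigl(Y\mu^R(A)+ye^{-q/2}\bigr).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{l1}}
(a) Let $1\le j\le d$. Choose $j$ disjoint groups of $k=\lfloor(R+d)/j\rfloor\ge R/(2d)$ variables each. Then $X^{(j)}\mu^{R+d-j}$ is the symmetrization of
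\[
k^{-j}\sum X^{(j)}(x_{i_1},\dots,x_{i_j}),
\]
where $i_l$ runs over the $l$-th group. For centred i.i.d.\ variables, symmetrization and the inequalities of Khinchin and Minkowski give $\|\zeta_1+\dots+\zeta_k\|_q\le2\sqrt{qk}\,\|\zeta_1\|_q$. Apply this to each group in turn, conditionally on the others. The result is
\[
\|X^{(j)}\mu^{R+d-j}\|_q\le(4q/k)^{j/2}\|X^{(j)}\|_\infty\le r^j\|X^{(j)}\|_\infty .
\]
Summing over $j$ gives (a).

(b) We may take $y=1$. By (a) and Markov's inequality, each of the sets $\{|Y\mu^R-1|>1/2\}$ and $\{|(X-Y)\mu^R|>3\eta\}$ has measure at most $3^{-q}$. Outside their union, $|(X-Y)\mu^R|\le6\eta\,Y\mu^R$. By the Cauchy--Schwarz inequality, the integral of $|(X-Y)\mu^R|$ over the union is at most $\eta\sqrt{2\cdot3^{-q}}$.
\end{proofof}

Next we recall a regenerative decomposition, in the spirit of Lalley (1986), Kalikow (1990) and Comets, Fern\'andez and Ferrari (2002). Fix $o\in\bS$ and call $\phi$ {\em normalized} if $\phi(\dots,o,o)=1$. Normalizing $\phi$ does not change $Q_n$. There is a constant $b\ge2$ such that each function $\psi=p(\cdot,y)$, and each normalized admissible $\psi=\phi$, takes values in $[1/b,b]$ and varies by at most $b\vartheta^k$ when the last $k$ coordinates are fixed. Let $\bar\psi_k$ be obtained from $\psi$ by setting all other coordinates equal to $o$.

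Choose $k_0\ge1$ with $\sum_{k>k_0}b\vartheta^{k-1}\le1/(4b)$. Put $a_0=1/(4b)$, $a_k=0$ for $0<k<k_0$, and $a_k=b\vartheta^{k-1}$ for $k>k_0$. Define $a_{k_0}$ by $\sum a_k=1$. Set
\[
\psi_k=1\ \ (k<k_0),\qquad \psi_{k_0}=1+\frac{\bar\psi_{k_0}-1}{a_{k_0}},\qquad
\psi_k=1+\frac{\bar\psi_k-\bar\psi_{k-1}}{a_k}\ \ (k>k_0).
\]
Then $\psi_k$ depends only on the last $k$ coordinates, and
\begin{equation}\label{dec}
\psi=\sum_{k\ge0}a_k\psi_k,\qquad 0\le\psi_k\le2b .
\end{equation}
For $\psi=p(\cdot,y)$, each $\psi_k$ is again a probability density in $y$.

Let $M_n\in\cA_n$ be the symmetrization of
\[
\int\nu(\dd{\bf x})\,\phi({\bf x}x_1\dots x_n)\prod_{i=1}^np({\bf x}x_1\dots x_{i-1},x_i),
\]
and let $M_n^\circ$ be the same without the factor $\phi$. Thus $Q_n=M_n/M_n^{(0)}$. Unless stated otherwise $\phi$ is normalized, so that $M_n^\circ/b\le M_n\le bM_n^\circ$.

Expand every factor by (\ref{dec}), counting $\phi$ as factor number $n+1$. The terms are labelled by sequences $(k_1,k_2,\dots)$, which we regard as i.i.d.\ with law $(a_k)$. Call $l\in\{0,\dots,j-1\}$ a {\em cut} of $(k_1,\dots,k_j)$ if $i-k_i>l$ for all $l<i\le j$. At a cut, the factors after the $l$-th do not involve $x_l,x_{l-1},\dots$

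Let $W_n$ and $B_n$ be the contributions to $M_n^\circ$ and $M_n$, respectively, of the sequences whose only cut is $0$. Let $V_n$ and $Z_n$ be the respective contributions of the sequences without cuts. Then $W_0=0$, $V_0=1$, $W_1=a_0\mu$, and $W_n$ does not depend on the boundary condition. Write $M=\sum M_ns^n$, and similarly for the other sequences. Splitting at the last cut gives the identities of formal series
\begin{equation}\label{ren}
M^\circ=V+M^\circ W,\qquad M=Z+M^\circ B=Z+\frac{VB}{1-W}.
\end{equation}

Let $w_n$ and $v_n$ be the masses of $W_n$ and $V_n$. The probability that $0$ is a cut of $(k_1,\dots,k_n)$ is $u_n=\prod_{i\le n}{\rm P}(k_1<i)$, and the same splitting gives $\sum_{n\ge0}u_ns^n=1/(1-w(s))$. Since $M_n^\circ$ has mass one,
\[
v(s)=\frac{1-w(s)}{1-s}=\frac1{1-\Delta(s)},\qquad \Delta(s)=\sum_{n\ge1}(u_{n-1}-u_n)s^n .
\]
The numbers $u_n$ decrease exponentially fast to a positive limit. Hence $\Delta(s_0)<1$ for some constant $s_0>1$, so $v(s_0)$ and $w(s_0)$ are finite. It also follows that $w(1)=1$ and $v_k=\sum_{n>k}w_n$.

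For fixed labels, the product of the first $n$ factors is a probability density whose $j$-dimensional marginals are at most $(2b)^j$. The sequences contributing to $B_n$ and $Z_n$ have probabilities $w_{n+1}$ and $v_{n+1}$. So by (\ref{marg}),
\begin{equation}\label{Wn}
\begin{gathered}
|\hat W_n-w_n|_\rho\le w_n\bigl((1+4b\rho)^n-1\bigr),\\
|\hat V_n|_\rho+|\hat B_n|_\rho+|\hat Z_n|_\rho\le Cs_0^{-n}(1+4b\rho)^n .
\end{gathered}
\end{equation}

Finally define $T_n\in\cA_n$ by
\[
T=\frac{sW'}{1-W},
\]
where the prime denotes the derivative in $s$. This is the renewal counterpart of the trace of the $n$-th power of a transfer operator. From $T=sW'+WT$ and (\ref{ren}) we get
\begin{equation}\label{mon}
T_{n+1}\ge a_0\mu T_n,\qquad M^\circ_{n+1}\ge a_0\mu M^\circ_n,\qquad a_0^n\le T_n\le C(2b)^n .
\end{equation}

The next lemma is the analogue of Nagaev's decomposition (cf.\ Lemma 1 in Szewczak, 2007). The series $\Lambda$ takes the place of the principal eigenvalue, and $\Gamma$ that of the projection.

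\begin{lemma}\label{l2}
There are constants $\rho\in(0,1)$ and $\kappa>0$ with the following property. Write $|\cdot|=|\cdot|_\rho$, and let $\cH$ be the Banach algebra of series with $|\Phi|<\infty$. There is $\Lambda\in\cH$ with $\Lambda^{(0)}=1$ and $|\Lambda^{\pm1}|\le e^{\kappa/10}$, and for each boundary condition there is $\Gamma\in\cH$, such that
\begin{equation}\label{spec}
|\hat M_n-\Gamma\Lambda^n|+|\hat T_n-\Lambda^n|\le Ce^{-\kappa n},\qquad n\ge1 .
\end{equation}
Moreover $1/b\le\Gamma^{(0)}\le b$ and $|\Gamma/\Gamma^{(0)}-1|\le1/4$.
\end{lemma}

\begin{proofof}{Lemma \ref{l2}}
Put $s_1=e^\kappa=s_0^{1/3}$. Choose $\epsilon\in(0,1/2)$ so small that $\chi=(1+\epsilon)^2$ satisfies $\chi\le s_1$ and
\begin{equation}\label{chi}
\sum_nnw_ns_1^n(\chi^n-1)\le1/4 .
\end{equation}
Then choose $\rho$ so that $4b\rho\le\epsilon$ and $|\hat W(1)-1|\le\epsilon/2$. By (\ref{Wn}), (\ref{chi}) and $w'(1)\ge1$, the map
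\[
\zeta\mapsto\zeta-\bigl(\hat W(\zeta)-1\bigr)/w'(1)
\]
has Lipschitz constant at most $1/4$ on $\{\zeta\in\cH:\zeta^{(0)}=1,\ |\zeta-1|\le\epsilon\}$, and it maps this set into itself. Its fixed point satisfies $\hat W(\zeta)=1$. Put $\Lambda=\zeta^{-1}$. Then
\[
1-\hat W(s)=\hat W(\zeta)-\hat W(s)=(1-\Lambda s)H(s),\qquad H_k=\sum_{n>k}\hat W_n\zeta^{n-k}.
\]

Give power series $Y=\sum Y_ks^k$ over $\cH$ the algebra norm $\|Y\|=\sum|Y_k|s_1^k$. By (\ref{chi}) we have $\|H-v\|\le1/4$, while $\|1/v\|=1+\Delta(s_1)\le2$. Thus $H$ is invertible and $\|H^{-1}\|\le4$. By (\ref{Wn}), the $k$-th coefficients of $H,\hat V,\hat B,\hat Z$ have norm at most $Cs_1^{-2k}$. Hence $Y=\hat V\hat B/H$ and $sH'/H$ have norm at most $C$. Now
\[
\hat M=\hat Z+\frac Y{1-\Lambda s},\qquad \hat T=\frac{\Lambda s}{1-\Lambda s}-\frac{sH'}H .
\]
With $\Gamma=\sum_kY_k\zeta^k$, the first identity gives
\[
\hat M_n-\Gamma\Lambda^n=\hat Z_n-\sum_{k>n}Y_k\zeta^{k-n}.
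\]
As $|\zeta|\le s_1$, this and the second identity prove (\ref{spec}).

We also have $|\Gamma|\le C$ and $\Gamma^{(0)}=\lim M_n^{(0)}\in[1/b,b]$. Decreasing $\rho$ preserves (\ref{spec}), and by (\ref{rad}) it brings $\Lambda^{\pm1}$ and $\Gamma/\Gamma^{(0)}$ as close to $1$ as required.
\end{proofof}

In general $\Lambda^m$ has components of every order, so it is not the series of a law on $m$ points. The following lemma shows that its components up to an order proportional to $m$ do come from such a law. This is a realizability problem for truncated correlation functions (cf.\ Kuna, Lebowitz and Speer, 2007), here with a fixed number of points.

\begin{lemma}\label{l3}
There are constants $c_1\in(0,1/2)$ and $m_0$ with the following property. Let $m\ge m_0$, $J=\lfloor c_1m\rfloor$ and $m\le d\le2m$. Let $(F_n)$ be either $(T_n)$ or $(M_n)$. If $\Phi\in\cH$ and $|\Phi-\hat F_d|\le e^{-\kappa m/2}$, then there is $G\in\cA_d$ such that
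\[
G^{(j)}=\Phi^{(j)}\quad(0\le j\le J),\qquad C^{-m}\le\tfrac12F_d\le G\le\tfrac32F_d\le C^m .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{l3}}
By Lemma \ref{l2}, $\hat F_{d-J}\Lambda^{J-d}$ lies within $Ce^{-0.9\kappa(d-J)}$ of $1$ or of $\Gamma$. Therefore, for large $m$, the series $\hat F_{d-J}$ is invertible and $|\hat F_{d-J}^{-1}|\le Ce^{\kappa m/5}$. Put
\begin{equation}\label{G}
\Theta=\frac{\Phi-\hat F_d}{\hat F_{d-J}},\qquad E=\sum_{j\le J}\Theta^{(j)}\mu^{J-j},\qquad G=F_d+EF_{d-J}.
\end{equation}
Then $\hat G$ and $\Phi$ agree up to order $J$. If $c_1$ is small and $m_0$ is large,
\[
\|E\|_\infty\le\rho^{-J}|\Theta|\le C\rho^{-J}e^{-0.3\kappa m}\le\tfrac12b^{-2}a_0^J .
\]
By (\ref{mon}), $F_d\ge b^{-2}a_0^J\mu^JF_{d-J}$. Hence $|EF_{d-J}|\le F_d/2$ pointwise. The outer bounds follow from (\ref{mon}) and from $b^{-d-1}\le M_d\le b^{d+1}$.
\end{proofof}

We write $\Phi\equiv\Phi'$ when two series agree up to order $J$. This relation is preserved by products. We enlarge $m_0$ so that $J\ge12$ and so that the quantities $Ce^{-\kappa m}$ occurring below are at most $\frac12e^{-\kappa m/2}$. Lemma \ref{l3}, with $F_d=T_d$ and $\Phi=\Lambda^d$, then gives probability laws
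\begin{equation}\label{blocks}
G_{[d]}\in\cA_d,\qquad \hat G_{[d]}\equiv\Lambda^d,\qquad m\le d\le2m .
\end{equation}
They depend neither on $n$ nor on the boundary condition.

The last lemma supplies the independent points needed in Lemma \ref{l1}.

\begin{lemma}\label{l4}
For $m\ge m_0$ there is $c_m>0$ such that the following holds with $R=\lfloor c_mn\rfloor$.

{\rm(a)} A product of at least $n/(8m)$ of the laws (\ref{blocks}) equals $\mu^RY+Y'$, where $Y,Y'\ge0$ and $Y'$ has mass at most $e^{-c_mn}$.

{\rm(b)} There are $Y_j\ge0$ in $\cA_{j-R}$, $R\le j\le n/4$, of total mass at most $C$, such that for every $l\ge n/2$ the measure
\[
M_l-\sum_jM^\circ_{l-j}\,\mu^R\,Y_j
\]
is non-negative and has mass at most $Ce^{-c_mn}$.
\end{lemma}

\begin{proofof}{Lemma \ref{l4}}
A binomial variable with mean $a$ is less than $a/2$ with probability at most $e^{-a/8}$. Each $G_{[d]}$ is a mixture in which $\mu^d$ has weight $C^{-m}$. Expanding the product therefore gives (a).

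For (b), take $k=\lfloor c_2n\rfloor$, where $w(s_0)^{c_2}\le s_0^{1/8}$. By (\ref{ren}),
\[
M=\bigl[Z+VB(1+W+\dots+W^{k-1})\bigr]+M^\circ BW^k .
\]
Evaluate the masses at $s=s_0$. It follows that, both in the bracket and in $BW^k$, the coefficients of index above $n/4$ have total mass at most $Cns_0^{-n/8}$.

Now write $W=a_0\mu s+\sum_{i\ge2}W_is^i$ and expand $BW^k$ binomially. The terms with fewer than $a_0k/2$ factors $a_0\mu s$ have total mass at most $Ce^{-a_0k/8}$. For small $c_m$, the remaining terms of index $j$ add up to $\mu^RY_j$ with $Y_j\ge0$. Since every $M_i^\circ$ has mass one, (b) follows.
\end{proofof}

\section{Proofs}

The proofs of Theorems \ref{t1} and \ref{t2} are given under $(\Psi^*)$, so they also prove Theorem \ref{t4}.

\begin{proofof}{Theorem \ref{t1}}
For later use we allow unequal sizes. Let $n=d_0+d_1+\dots+d_N$ with $m\le d_i\le2m$, and put $G_i=G_{[d_i]}$ for $i\ge1$. By (\ref{spec}),
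\[
|\hat M_n\Lambda^{d_0-n}-\hat M_{d_0}|\le Ce^{-\kappa m}.
\]
Apply Lemma \ref{l3} with $F_{d_0}=M_{d_0}$ and $\Phi=\hat M_n\Lambda^{d_0-n}$, and divide the result by $M_n^{(0)}$. This gives a probability law $G_0$ with $\hat G_0\equiv\hat Q_n\Lambda^{d_0-n}$. Put $\widetilde Q_n=G_0G_1\cdots G_N$. Its series agrees with $\hat Q_n$ up to order $J$, which proves (ii). Assertion (iii) is part of Lemma \ref{l3}.

To prove (i), put $\tau=(t/n)^{1/2}$. Both $Q_n$ and $\widetilde Q_n$ have densities between $C^{-n}$ and $C^n$, so the left side of (\ref{main}) is at most $Cn$. We may therefore assume $\tau\le\tau_m$, where $\tau_m>0$ is as small as we please, depending on $m$. Since $\tau\ge n^{-1/2}$, this makes $n$ large. Take $R$ from Lemma \ref{l4} and set
\[
q=\tau n,\qquad L=\lceil\tau^{-1/4}\rceil,\qquad r=\sqrt{16qL/R}.
\]
Then
\begin{equation}\label{par}
2m\le L\le n/4,\qquad q\ge\sqrt n,\qquad r\le C_m\tau^{3/8}\le\rho,\qquad Lr\le C_m\tau^{1/8},
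\end{equation}
and Lemma \ref{l1} applies in $\cA_d$ for $d\le2L$. We shall remove blocks from the chain one at a time, as in Lindeberg's method.

\smallskip
{\em Step 1: removing one block.} By (\ref{rad}), each of $\Lambda$, $\hat G_i$ and $\Gamma/\Gamma^{(0)}$ lies within $C_mr$ of $1$ in the norm $|\cdot|_r$. By (\ref{par}), a product of at most $3L$ such factors lies within $C_m\tau^{1/8}$ of $1$. Again by (\ref{rad}),
\begin{equation}\label{high}
|\hat G_i-\Lambda^{d_i}|_r\le C_mr^{J+1},\qquad i\ge1 .
\end{equation}
Take $X=M_{L+d_i}$ and $Y=G_iM_L$. Then $Y^{(0)}\ge1/b$, and (\ref{spec}) gives
\[
|\hat Y-Y^{(0)}|_r\le C_m\tau^{1/8},\qquad |\hat X-\hat Y|_r\le C_m(r^{J+1}+e^{-\kappa L})\le C_m\tau^{J/3}.
\]
Put $\epsilon=C_m\tau^{J/3}$ with a sufficiently large $C_m\ge1$. For $k=L$ and all symmetric $A$, Lemma \ref{l1}(b) yields
\begin{equation}\label{one}
|M_{k+d_i}\mu^R(A)-G_iM_k\mu^R(A)|\le\epsilon\bigl(G_iM_k\mu^R(A)+e^{-q/2}M_k^{(0)}\bigr).
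\end{equation}
This inequality is homogeneous in $\phi$, so it holds for every $\nu$ and every admissible $\phi$, normalized or not.

It extends to all $k\ge L$. Fix the last $k-L$ points $z=(z_1,\dots,z_{k-L})$ of the path and put
\[
\phi_z({\bf x})=\phi({\bf x}z)\prod_jp({\bf x}z_1\dots z_{j-1},z_j).
\]
This weight is admissible, by induction on the length of $z$, because
\[
\gamma\vartheta^l+\frac{\gamma\vartheta^{l+1}}{1-\vartheta}=\frac{\gamma\vartheta^l}{1-\vartheta}.
\]
The same weight $\phi_z$ arises when the last $k-L$ points are fixed in $M_k$ and in $M_{k+d_i}$. Apply the case $k=L$ to $\phi_z$ and the section $A_z$, and integrate over $z$ with respect to $\mu^{\otimes(k-L)}$. This gives (\ref{one}) for $k$.

\smallskip
{\em Step 2: removing the last piece of the chain.} Put $n_i=d_0+\dots+d_i$, and let $i_0$ be the least index with $n_{i_0}\ge L$. Then $n_{i_0}\le2L$. Take
\[
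X=M_{n_{i_0}},\qquad Y=M_n^{(0)}G_0G_1\cdots G_{i_0}.
\]
By the choice of $G_0$, (\ref{rad}) and (\ref{spec}),
\[
|M_n^{(0)}\hat G_0-\Gamma\Lambda^{d_0}|_r\le C_m(r^{J+1}+e^{-0.9\kappa n}).
\]
Together with (\ref{high}) and (\ref{spec}) this gives
\[
|\hat X-\hat Y|_r\le C_m(Lr^{J+1}+e^{-\kappa L})\le C_m\tau^{J/3}.
\]
As before, $Y^{(0)}\ge1/b$ and $|\hat Y-Y^{(0)}|_r\le C_m\tau^{1/8}$. By Lemma \ref{l1}(b),
\begin{equation}\label{two}
|X\mu^R(A)-Y\mu^R(A)|\le\epsilon\bigl(Y\mu^R(A)+be^{-q/2}\bigr).
\end{equation}

\smallskip
{\em Step 3: iteration.} Define measures on $\bS^n$ by
\[
U_i=M_{n_i}G_{i+1}\cdots G_N\quad(i_0\le i\le N),\qquad U_{i_0-1}=M_n^{(0)}\widetilde Q_n .
\]
Thus $U_N=M_n^{(0)}Q_n$. We claim that for $i_0\le i\le N$,
\begin{equation}\label{step}
|U_i(A)-U_{i-1}(A)|\le\epsilon\bigl(U_{i-1}(A)+Ce^{-q/2}\bigr)+Ce^{-c_mn}.
\end{equation}
By (\ref{sec}), the inequalities (\ref{one}) and (\ref{two}) survive multiplication of both measures by a non-negative measure. The additive term is then multiplied by its mass.

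Suppose first that $i>i_0$ and $n_{i-1}\ge n/2$. Apply Lemma \ref{l4}(b) with $l=n_{i-1}$ and with $l=n_i$; the measures $Y_j$ are the same in both cases. Use (\ref{one}) with $\phi=1$ and $k=n_{i-1}-j\ge L$, multiply by $Y_jG_{i+1}\cdots G_N$, and sum over $j$. The two remainders are non-negative and of mass at most $Ce^{-c_mn}$, so (\ref{step}) follows.

In the remaining cases $n_i\le n/2+2m$, hence $N-i\ge n/(8m)$. Apply Lemma \ref{l4}(a) to $G_{i+1}\cdots G_N$. Then (\ref{step}) follows from (\ref{one}) if $i>i_0$, and from (\ref{two}) if $i=i_0$.

We have $t=\tau q=\tau^2n$, $q\ge\sqrt n$ and $\epsilon\ge n^{-J}$. So for small $\tau_m$ we have $\epsilon\le1/2$ and
\[
Ce^{-q/2}+C\epsilon^{-1}e^{-c_mn}\le M_n^{(0)}e^{-t}.
\]
By (\ref{step}), the ratio of two consecutive numbers $U_i(A)+M_n^{(0)}e^{-t}$ therefore lies in $[1-\epsilon,1+\epsilon]$. There are at most $n$ steps, so the left side of (\ref{main}) is at most
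\[
2n\epsilon\le C_m\,n\,(t/n)^{J/6}.
\]
This proves (i) with $c=c_1/12$.
\end{proofof}

\begin{proofof}{Corollary \ref{c1}}
Apply Theorem \ref{t1} to samples of length $n-1$, with $\nu=\delta_x$ and $\phi=p(\cdot,y)$. Let $F_{x,y}$ be the law of $f(y)+f(x_1)+\dots+f(x_{d_0})$ under $G_0$. It is measurable in $(x,y)$, because (\ref{G}) expresses $G_0$ through finitely many integrations and algebraic operations.

Write (\ref{main}) as a pair of linear inequalities and integrate them against $g(y)P^n(x,\dd y)$. This gives the assertion with $e^{-t}P^ng(x)$ in place of $e^{-t}$. Adding $e^{-t}(1-P^ng(x))\ge0$ to numerator and denominator can only bring the ratio closer to $1$.
\end{proofof}

\begin{proofof}{Theorem \ref{t2}}
We use the theorem of Arak (1981): for every law $F$ on $\mathbb R$ and every $N\ge1$, there is an infinitely divisible law whose distribution function differs from that of $F^{*N}$ by at most $C_0N^{-2/3}$, where $C_0$ is an absolute constant. This theorem does not allow an additional factor such as $G_0$. We therefore spread the boundary condition over the other blocks.

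Fix $m=m_0$; we may assume that $n$ is large. Write
\[
n=N_1m+N_2(m+1),\qquad N_1,N_2\ge n/(4m).
\]
Put $G=G_{[m]}$ and $G_+=G_{[m+1]}$. The proof of Theorem \ref{t1}, with $d_0=m$, $t=1$ and $J\ge12$, gives
\[
\|Q_n-G_0G^{N_1-1}G_+^{N_2}\|_1\le C/n,\qquad \hat G_0\equiv\Gamma_n\Lambda^m,\qquad \Gamma_n=\hat Q_n\Lambda^{-n}.
\]
We have $\Gamma_n^{(0)}=1$, and $|\Gamma_n-1|\le1/2$ by Lemma \ref{l2}. So the binomial series defines the powers $\Gamma_n^a$, and $|\Gamma_n^a-1|\le a$ for $0\le a\le1$. For large $n$, Lemma \ref{l3} with $F_m=T_m$ gives a probability law $G_*\in\cA_m$ with
\[
\hat G_*\equiv\Gamma_n^{1/N_1}\Lambda^m .
\]

Put $X_0=G_0$ and $X_{N_1-1}=G_*$. For $0<k<N_1-1$ define the signed measures
\[
X_k=\sum_{j\le J}\bigl(\Gamma_n^{1-k/N_1}\Lambda^m\bigr)^{(j)}\mu^{m-j}.
\]
The elements $E_k=X_kG-X_{k+1}G_*$ of $\cA_{2m}$ satisfy $\hat E_k\equiv0$ and $\|E_k\|_\infty\le C$. Moreover
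\[
G_0G^{N_1-1}-G_*^{N_1}=\sum_{k=0}^{N_1-2}E_k\,G_*^k\,G^{N_1-2-k}.
\]
By Lemma \ref{l4}(a), Lemma \ref{l1}(a) with $q=2$, and (\ref{rad}), we have $\|E_kG_+^{N_2}\|_1\le Cn^{-(J+1)/2}$. Consequently
\[
\|Q_n-G_*^{N_1}G_+^{N_2}\|_1\le C/n .
\]

Under $G_*^{N_1}G_+^{N_2}$ the sum $\sum f(x_i)$ has a law of the form $F_1^{*N_1}*F_2^{*N_2}$. Apply Arak's theorem to each factor, and let $D$ be the convolution of the two approximating laws. Then $D$ is infinitely divisible. The uniform distance is subadditive under convolution, so the total error is at most
\[
C_0(N_1^{-2/3}+N_2^{-2/3})+C/n\le Cn^{-2/3}.
\]
\end{proofof}

\begin{proofof}{Theorem \ref{t3}}
In this proof constants depend on $m$ and $\varrho$. Take $f(x)=x$ and $z=e^{i\theta}$. The eigenvalues $\lambda_\pm(z)$ of the characteristic operator are the roots of
\[
\lambda^2-\varrho(1+z)\lambda+(2\varrho-1)z=0,\qquad \lambda_+(1)=1,\quad\lambda_-(1)=2\varrho-1 .
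\]
The discriminant is a quadratic in $z$. Its zeros are simple, because its own discriminant is $16(1-2\varrho)(1-\varrho)^2\ne0$.

Let $g$ and $g_0$ be the generating polynomials of the number of ones under $G$ and $G_0$. The product $(g-\lambda_+^m)(g-\lambda_-^m)$ is a polynomial in $z$ of degree at most $2m$. It is not identically zero. Otherwise one factor would vanish near $z=1$, and continuation around a zero of the discriminant would give $\lambda_+^m=\lambda_-^m$, which fails at $z=1$. Hence $g-\lambda_+^m$ vanishes at $z=1$ to order at most $2m$.

The possible $g$ form a compact set. Therefore one of the Taylor coefficients of order at most $2m$ of $\ln g-m\ln\lambda_+$, as a function of $\theta$, has modulus at least some $c>0$ that does not depend on $g$.

Near $\theta=0$ we have ${\rm E}_\nu z^{S_n}=h(z)\lambda_+^n+O(e^{-cn})$, where $h$ is analytic and $h(1)=1$. The function
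\[
\Xi(\theta)=\ln g-m\ln\lambda_++N^{-1}(\ln g_0-\ln h-d_0\ln\lambda_+)
\]
is analytic and uniformly bounded in a fixed complex disc, where its last term is $O(1/N)$. So for large $n$ it too has a Taylor coefficient of order at most $2m$ that is bounded away from zero. All norms on polynomials of degree at most $2m$ are equivalent, hence
\[
\sup_{-n^{-1/2}\le\theta\le n^{-1/2}}|\Xi(\theta)|\ge cn^{-m}-Cn^{-m-1/2}.
\]

Let $\delta=\sup_A|Q_n(A)-G_0G^N(A)|$. On the same interval $|h\lambda_+^n|\ge c$ and $e^{N\Xi}=g_0g^N/(h\lambda_+^n)$. Thus $|e^{N\Xi}-1|\le C(\delta+e^{-cn})$. If the right side exceeds $1/2$, then $\delta\ge c$ and we are done. Otherwise, continuity and $\Xi(0)=0$ give $N|\Xi|\le C(\delta+e^{-cn})$ on the interval. It follows that $\delta\ge cn^{1-m}$.
\end{proofof}

\vskip 15pt\noindent{\bf References}
\begingroup
\parindent=0pt\parskip=3pt

Arak, T.V., 1981. On the rate of convergence in Kolmogorov's uniform limit theorem, I, II. Teor. Veroyatnost. i Primenen. 26, 225--245, 449--463.

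Arak, T.V., Zaitsev, A.Yu., 1988. Uniform Limit Theorems for Sums of Independent Random Variables. Proc. Steklov Inst. Math. 174.

Balle, B., Bell, J., Gasc\'on, A., Nissim, K., 2019. The privacy blanket of the shuffle model, in: Advances in Cryptology -- CRYPTO 2019, Part II. Springer, pp. 638--667.

Barbour, A.D., Xia, A., 2019. Multivariate approximation in total variation using local dependence. Electron. J. Probab. 24. arXiv:1807.06715.

Comets, F., Fern\'andez, R., Ferrari, P.A., 2002. Processes with long memory: regenerative construction and perfect simulation. Ann. Appl. Probab. 12, 921--943.

de Bernardini, D.F., Gallesco, C., Popov, S., 2018. On uniform closeness of local times of Markov chains and i.i.d.\ sequences. Stochastic Process. Appl. 128. arXiv:1610.02532.

de la Pe\~na, V.H., Gin\'e, E., 1999. Decoupling: From Dependence to Independence. Springer, New York.

Dolgopyat, D., Hafouta, Y., 2023. A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. Probab. Theory Related Fields 186. arXiv:2111.03738.

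Fernando, K., Liverani, C., 2021. Edgeworth expansions for weakly dependent random variables. Ann. Inst. Henri Poincar\'e Probab. Stat. 57. arXiv:1803.07667.

Han, Y., Niles-Weed, J., 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Herv\'e, L., P\`ene, F., 2010. The Nagaev--Guivarc'h method via the Keller--Liverani theorem. Bull. Soc. Math. France 138, 415--489.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

Iosifescu, M., Kraaikamp, C., 2002. Metrical Theory of Continued Fractions. Kluwer, Dordrecht.

Kalikow, S., 1990. Random Markov processes and uniform martingales. Israel J. Math. 71, 33--54.

Kuna, T., Lebowitz, J.L., Speer, E.R., 2007. Realizability of point processes. J. Stat. Phys. 129, 417--439.

Lalley, S.P., 1986. Regenerative representation for one-dimensional Gibbs states. Ann. Probab. 14, 1262--1271.

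Manevich, D.V., 1967. The extension of A.N. Kolmogorov's uniform theorem to homogeneous Markov chains. Dokl. Akad. Nauk SSSR 176, 778--779.

Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Teor. Veroyatnost. i Primenen. 2, 389--416.

Nagaev, S.V., 1961. More exact statements of limit theorems for homogeneous Markov chains. Teor. Veroyatnost. i Primenen. 6, 67--86.

\v Slioger\.e, J., 2016. Discrete Approximations for Sums of Weakly Dependent Variables. Doctoral dissertation, Vilnius University.

Szewczak, Z.S., 2007. Edgeworth expansions in operator form. arXiv:0712.4199.

\endgroup
\end{document}
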